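# Flows over Time with Proportional Losses: Polynomial for Almost Every Loss Rate, NP-Hard for a Dense Set of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with proportional losses, an arc with transit time $\tau$ has gain factor $2^{c\tau}$ for a constant $c<0$. Groß and Skutella compute maximum flows over time in such networks with a successive shortest path algorithm, for which only pseudo-polynomial bounds are known in general. We ask whether the losses themselves speed this algorithm up. For integral capacities and transit times encoded in binary, the answer depends on the arithmetic nature of $c$.

Let $m$ be the number of arcs and $U$ the largest capacity. For every fixed $c$ outside a set of Hausdorff dimension zero, the algorithm stops after $O(m^4\log(2mU))$ iterations, whatever the transit times and the time horizon. Given access to the digits of $2^{-c}$, it solves the problem exactly in polynomial time. If $2^{-c}$ is an integer, a Pisot number or a Salem number, then $O(m^2\log(2mU))$ iterations suffice. In contrast, the algorithm needs $2^{\Omega(m)}$ iterations on infinitely many networks with $U\le m$ for every $c$ in a residual set. For a dense set of constants $c$, it is NP-hard to decide whether deleting a given arc lowers the optimum.

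## 1 Introduction

Many commodities decay while they travel, and often they lose the same fraction in every unit of time. Groß and Skutella [9] capture this effect by generalized flows over time with *proportional losses*. They show that an optimal flow can be assembled from successive shortest path computations in the static network.

Without losses, the successive shortest path algorithm takes exponentially many steps on the networks of Zadeh [15]. For this reason the algorithm is regarded in [9] as not polynomial, and it is truncated to an approximation scheme. Zadeh's networks, however, have exponentially long arcs. At a fixed loss rate, only a doubly exponentially small amount of flow survives such an arc, and it is not clear how so little flow could ever fill an arc of integral capacity. This suggests the question studied here: *for which loss rates does the exponential behavior survive?*

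*Model and Problem.* We fix a real constant $c<0$ and put $\beta:=2^{-c}>1$. A network consists of a directed graph $G$ with $m$ arcs, capacities $u_e\in\{1,\dots,U\}$, transit times $\tau_e\in\mathbb N_0$, a source $s$ that no arc enters, a sink $t$ that no arc leaves, and a time horizon $T$. All these numbers are encoded in binary. As in [9], the gain factors $\gamma_e=\beta^{-\tau_e}$ are implicit.

In each of the time steps $0,\dots,T-1$, at most $u_e$ units may enter arc $e$. They reach its head $\tau_e$ steps later, multiplied by $\gamma_e$. Flow is conserved at intermediate nodes, where it may wait. We want to maximize the amount that reaches $t$ before time $T$, and we denote the maximum by $OPT$.

The decision problem ESSENTIAL ARC asks whether deleting a given arc decreases $OPT$. It is solved by any method that computes $OPT$ in a form that can be tested for equality. Constants in asymptotic notation may depend on $c$.

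*Previous Work.* Maximum flows over time without losses were computed efficiently by Ford and Fulkerson [6]. For static generalized flows, augmentation along paths of highest gain is due to Onaga [10] and Truemper [13], and Végh [14] found a strongly polynomial algorithm.

Groß and Skutella [9] combined the two models. They proved that the problem is inapproximable for general, implicitly encoded gains, unless P = NP. For lossy networks they approximated the time horizon with the condensed networks of Fleischer and Skutella [5]. Recently, Chen et al. [1] showed NP-hardness for lossy networks with explicitly encoded gains, and they proved that waiting is unnecessary. The losses in their reduction are not proportional.

For proportional losses, the best bounds that we know of are those of [9]. The exact algorithm performs at most $T$ iterations, and at most $m$ on series-parallel graphs. After $O(\log(mUT/\varepsilon))$ iterations it has found a $(1-\varepsilon)$-approximation. This does not give an exact polynomial algorithm, because a path may contribute as little as about $\beta^{-T}$. In the lossless case, Disser and Skutella [3] showed that it is NP-hard to predict whether successive shortest paths will ever use a given arc.

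*Our Contribution.* In Section 3 we show that the exponential behavior survives at some loss rates. For a residual set of constants $c$, the algorithm needs $2^{\Omega(m)}$ iterations on infinitely many networks with capacities at most $m$. (A set is residual if it contains a countable intersection of dense open sets.) For a dense set of constants $c$, ESSENTIAL ARC is NP-hard even with bounded capacities. At these rates, integral capacities can cancel each other almost perfectly and leave doubly exponentially small bottlenecks.

Section 4 contains our main result. We show that such cancellations are the only obstacle: for every $c$, the number of iterations is bounded in terms of the smallest nonzero absolute value of a sparse integer polynomial at $\beta$. This gives $O(m^2\log(2mU))$ iterations if $\beta$ is an integer, a Pisot number or a Salem number. It gives $O(m^4\log(2mU))$ iterations for all $c$ outside a set of Hausdorff dimension zero. These bounds hold for all networks and do not involve the transit times or $T$.

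In both cases we obtain an exact polynomial time algorithm, in the second case with access to the digits of $\beta$. Moreover, the optimal arrival pattern has only polynomially many breakpoints. Thus the worst-case statements in [9] are true as a function of $m$ alone (Remark 1), but for almost every $c$ they fail as a function of the encoding length.

Section 5 discusses the rates that our results leave undecided, among them $\beta=3/2$.

## 2 Preliminaries

A *static flow* is a vector $x$ with $0\le x_e\le u_e$ and $\sum_{e\in\delta^-(v)}\gamma_ex_e=\sum_{e\in\delta^+(v)}x_e$ for all $v\ne s,t$. We write $|x|$ for the amount arriving at $t$ and $\mathrm{out}(x)$ for the amount leaving $s$. An arc is *free* if $0<x_e<u_e$ and *saturated* if $x_e=u_e$.

The residual network $G_x$ contains $e$ with capacity $u_e-x_e$ if $x_e<u_e$. If $x_e>0$, it contains the reverse of $e$, with capacity $\gamma_ex_e$, transit time $-\tau_e$ and gain $1/\gamma_e$. Lengths always refer to transit times, and $z^+:=\max\{z,0\}$.

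**Algorithm 1** ([9]). *Start with $x_0=0$. For $i=0,1,\dots$ do the following.*

1. *Compute the distances $d_i(v)$ from $s$ in $G_{x_i}$ and put $\ell_i:=d_i(t)$. Stop if $\ell_i\ge T$.*
2. *Let $G'_i$ consist of the arcs on shortest $s$-$t$-walks in $G_{x_i}$. Compute a generalized maximum flow $x'_i$ in $G'_i$.*
3. *Obtain $x_{i+1}$ by augmenting $x_i$ with $x'_i$.*

By the number of iterations we mean the number of executions of step 2. This step is an ordinary maximum flow computation: if we multiply flow and capacity on every arc $(v,w)$ of $G'_i$ by $\beta^{d_i(v)}$, all gains become $1$.

**Theorem 1** (Groß and Skutella [9, Theorems 6 and 9]). *Sending each $x'_i$ from the source during the steps $0,\dots,T-\ell_i-1$ yields a maximum flow over time. In particular, $OPT=\sum_i(T-\ell_i)^+|x'_i|$. All maximum flows over time without waiting at intermediate nodes have the same arrival pattern.*

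The arrival rate changes exactly at the times $\ell_i$. So the number of iterations equals the number of breakpoints of the arrival pattern. For the analysis, we continue the sequences $x_i$ and $\ell_i$ beyond $T$, until $t$ becomes unreachable. The following facts are standard.

**Lemma 1.** *No $G_{x_i}$ has a negative cycle. Every arc $e=(v,w)$ of $G_{x_{i+1}}$ satisfies $d_i(w)\le d_i(v)+\tau_e$. Moreover, $d_{i+1}\ge d_i\ge0$ and $\ell_{i+1}>\ell_i$.*

*Proof.* Each new residual arc is the reverse of an arc of $G'_i$, so it satisfies the inequality with equality. This excludes new negative cycles and gives $d_{i+1}\ge d_i\ge d_0\ge 0$.

If $\ell_{i+1}=\ell_i$, then equality holds along a shortest $s$-$t$-path in $G_{x_{i+1}}$. Following this path backwards from $t$ shows that each of its arcs belongs to $G'_i$ or is the reverse of an arc of $G'_i$. It therefore augments $x'_i$, a contradiction. □

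For $\theta\in\mathbb R$, let $\Psi(\theta)$ be the maximum of $\beta^\theta|x|-\mathrm{out}(x)$ over all static flows. By linear programming duality, $\Psi(\theta)$ is the minimum of

$$\Phi(p):=\sum_{e=(v,w)}u_e\,(\gamma_ep_w-p_v)^+$$

over all node *prices* $p$ with $p_s=1$ and $p_t=\beta^\theta$. A flow $x$ and prices $p$ are both optimal if and only if every arc $e=(v,w)$ satisfies

$$x_e<u_e\ \Rightarrow\ \gamma_ep_w\le p_v,\qquad x_e>0\ \Rightarrow\ \gamma_ep_w\ge p_v.\tag{1}$$

We call $e$ *tight* if $\gamma_ep_w=p_v$. For prices $p_v=\beta^{\pi(v)}$, this means $\pi(w)=\pi(v)+\tau_e$.

**Lemma 2.** *We have $\Psi(\theta)=\sum_i|x'_i|\,(\beta^\theta-\beta^{\ell_i})^+$ and*

$$OPT=\sum_{\theta=1}^{T-1}\beta^{-\theta}\Psi(\theta)+\frac{\beta}{\beta-1}\,\beta^{-T}\Psi(T).\tag{2}$$

*Proof.* Let $\ell_{i-1}\le\theta\le\ell_i$, where $\ell_{-1}:=-\infty$. In $G_{x_i}$, every $s$-$t$-path has length at least $\theta$. By Lemma 1, every $t$-$s$-path has length at least $-\theta$. Adding an arc $(s,t)$ of length $\theta$ and an arc $(t,s)$ of length $-\theta$ thus creates no negative cycle.

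Hence there is a potential $\pi$ with $\pi(s)=0$, $\pi(t)=\theta$, and $\pi(w)\le\pi(v)+\tau_e$ on all residual arcs. The prices $\beta^\pi$ satisfy (1), so $x_i$ is optimal. Since $x'_j$ draws $\beta^{\ell_j}|x'_j|$ units from $s$, the first formula follows.

The second follows from Theorem 1 and the identity $n=\sum_{j=1}^{n-1}(1-\beta^{-j})+\frac{\beta}{\beta-1}(1-\beta^{-n})$, applied with $n=T-\ell_i\ge 1$. □

## 3 Hardness for Exceptional Loss Rates

In this section we prove two lower bounds. The first concerns Algorithm 1, and the second concerns the problem itself.

**Theorem 2.** *For every $c$ in a residual subset of $(-\infty,0)$, there are networks with arbitrarily large $m$, capacities at most $m$, and transit times and time horizon $2^{O(m)}$ on which Algorithm 1 performs $2^{\Omega(m)}$ iterations.*

**Theorem 3.** *For every $c$ in a dense subset of $(-\infty,0)$, the first $N$ digits of $\beta$ are computable in time polynomial in $N$, and ESSENTIAL ARC is NP-hard. This holds even if the capacities are bounded by a constant depending on $c$.*

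Three ingredients are borrowed. The folding in Section 3.3 is Zadeh's recursion [15], written in terms of potentials. The use of two perturbed counters to encode PARTITION follows Disser and Skutella [3]. The simulation of gates with geometrically decreasing weights goes back to Goldschlager, Shaw and Staples [8]. Our task is to produce these weights from small integral capacities.

### 3.1 Drains

A *drain* is an out-tree with integral capacities and transit times, together with an integral demand $z_v$ of either sign at each node. We require a generalized flow on the tree, within the capacities, whose net inflow is $z_v$ at every node $v$ other than the root. This flow is unique.

The *deficit* $\delta$ of the drain is the demand of the root plus its outflow. The *depth* is the largest length of a path in the tree.

To *install* a drain in a network, we add an arc $(v,t)$ of capacity $z_v$ if $z_v>0$, and an arc $(s,v)$ of capacity $-z_v$ if $z_v<0$. These arcs have transit time $0$. When they are all saturated, the drain absorbs exactly $\delta$ units at its root.

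For $D\in\mathbb N$, a *$D$-drain* is a drain of depth at most $D$ with

$$\tfrac14\beta^{-D}<\eta<\beta^{-D},\qquad\text{where }\eta:=1-\delta\beta^{2D}.\tag{3}$$

It will provide both a tiny demand $\delta$ and a tiny surplus $\eta$.

For integers $1\le a<b$, let $Z(a,b)$ be a single arc of transit time $1$ and capacity $b+1$, with demand $-b$ at its tail and demand $a$ at its head. If $a\beta-b\le1$, this is a drain with deficit $a\beta-b$.

**Lemma 3.** *For every $\beta$ in a residual subset of $(1,\infty)$, there are infinitely many $n$ such that some $Z(a,b)$ with $b<n$ is a $4^n$-drain.*

*Proof.* Let $O_N$ be the set of those $\beta$ for which this holds for some $n\ge N$. This set is open by (3).

To see that it is dense, fix $a<b$ and $\varepsilon>0$, and let $D=4^n$ be large. The function $\beta^D(1-(a\beta-b)\beta^{2D})$ exceeds $1$ at $\beta=b/a$ and is negative at $\beta=b/a+\varepsilon$. It takes the value $1/2$ in between, and there (3) holds.

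The set $\bigcap_NO_N$ is as required. □

A reduction needs drains at all scales, not only at infinitely many.

**Lemma 4.** *Let $1\le a<b$ and $D_i:=2^{2^i}$. There is a polynomial time computable $\beta\in(b/a,(b+1)/a)$ with the following property. For all large $i$, a $D_i$-drain with $O(\log D_i)$ nodes can be constructed in time polynomial in $\log D_i$. Its capacities and absolute demands are at most $b+1$.*

*Proof.* For $\beta>1$ put $Y_i:=\beta^{D_i}$ and

$$\delta_i:=\sum_{j\ge i}\ \prod_{l=i}^{j}\frac1{Y_l^2+Y_l}.$$

Every factor is below $1/2$. Therefore

$$0<\delta_i<\frac{2}{Y_i^2+Y_i}<1\qquad\text{and}\qquad\delta_i(Y_i^2+Y_i)=1+\delta_{i+1}.\tag{4}$$

The function $\delta_0$ is continuous and decreasing in $\beta$. So the equation $a\beta-b=\delta_0$ has a unique solution $\beta$ in the given interval. The difference of the two sides has slope at least $1$, and evaluating it to $N$ bits requires only the terms with $D_j=O(N)$. Bisection thus computes $\beta$ in polynomial time.

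Let $Z_0:=Z(a,b)$. Let $Z_{i+1}$ consist of a new root with demand $-1$ and two copies of $Z_i$, attached by arcs of capacity $2$ and transit times $2D_i$ and $D_i$. By (4) and induction, $Z_i$ is a drain with deficit $\delta_i$. It has $3\cdot2^i-1$ nodes, and its depth $1+2\sum_{l<i}D_l$ is at most $D_i$ for large $i$. Finally, (4) gives

$$1-\delta_iY_i^2=\frac{1-\delta_{i+1}Y_i}{Y_i+1}.$$

For large $i$ we have $0<\delta_{i+1}Y_i\le1/2$, and (3) follows. □

### 3.2 Simulating Circuits by Prices

A *circuit of range $R\in\mathbb N$* is a sequence of functions $\varphi_0,\dots,\varphi_r$ of a variable $\xi\in[0,R]$. It starts with $\varphi_0=0$ and $\varphi_1=\xi$. Every further *gate* $j$ has one of the forms

$$\varphi_j=\min\{\varphi_i,\ \varphi_{i'}+L\}\qquad\text{or}\qquad\varphi_j=\max\{\varphi_i,\ \varphi_{i'}-L\},$$

with $i,i'<j$ and $L\in\{0,\dots,R\}$. We count gate $0$ as a min gate and gate $1$ as a max gate. By induction, $0\le\varphi_j(\xi)\le\xi$.

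Put $B:=R+\lceil\log_\beta6\rceil$ and $\Lambda:=rB$. Suppose that we have a $D$-drain with $D\ge(r+1)B$, and put $\theta_0:=4D$.

The *network of the circuit* contains, for each gate $j$, a node $v_j$ and an installed copy of the drain with root $\rho_j$. It has the following further arcs, all of capacity $1$.

- There is an arc $(s,v_0)$ of length $\Lambda$ and an arc $(v_1,t)$ of length $\theta_0-\Lambda$.
- A min gate $j\ge2$ has arcs $(v_i,v_j)$ and $(v_{i'},v_j)$ of lengths $0$ and $L$. A max gate $j\ge2$ has arcs $(v_j,v_i)$ and $(v_j,v_{i'})$ of lengths $0$ and $L$.
- Every min gate $j$ has an arc $(v_j,\rho_j)$ of length $D-jB$.
- Every max gate $j$ has an extra node $w_j$ and arcs $(s,w_j)$, $(w_j,\rho_j)$, $(w_j,v_j)$ of lengths $0$, $2D$, $jB$.

The arcs in the first two items are the *input arcs* of the respective gates.

**Lemma 5.** *Let $\xi\in[0,R]$ and $\theta=\theta_0+\xi$. There are an optimal flow $x^\xi$ and optimal prices $p^\xi$ for $\Psi(\theta)$ with the following properties.*

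(a) *The price of $v_j$ is $\beta^{\Lambda+\varphi_j(\xi)}$ for all $j$.*

(b) *Ignoring directions, every $v_j$ is joined to $s$ or $t$ by a path of arcs that are free in $x^\xi$.*

*Proof.* We first define the prices $p^\xi=\beta^\pi$. Let $\pi(s)=0$, $\pi(t)=\theta$ and $\pi(v_j)=\Lambda+\varphi_j(\xi)$. Extend $\pi$ so that the arcs $(v_j,\rho_j)$, $(w_j,v_j)$, $(w_j,\rho_j)$ and all tree arcs of the drains are tight.

We have $\pi(w_j)\ge\Lambda-rB=0$ and $\pi(v_j)\le\Lambda+R\le D$. Hence every drain node has potential in $[0,4D]\subseteq[0,\theta]$. It follows that (1) allows us to saturate all arcs of length $0$ at $s$ and $t$, and we do so.

Each drain carries its own flow and receives $\delta$ units at its root. For a min gate, this takes $\omega_j:=\delta\beta^{D-jB}$ units out of $v_j$. For a max gate, it takes $1-\eta$ units out of $w_j$. The remaining $\eta$ units deliver $\omega_j:=\eta\beta^{-jB}$ to $v_j$. In both cases, (3) and $\beta^D\ge6$ give

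$$\tfrac14\beta^{-D-jB}\le\omega_j\le\beta^{-D-jB}.\tag{5}$$

By the definition of the gates, every input arc $e=(v,w)$ satisfies $\pi(w)\le\pi(v)+\tau_e$, and every gate has a tight input arc. Select one tight input arc for each gate, and leave the others empty. The selected arcs form two trees, rooted at $s$ and $t$, in which the descendants of $v_j$ have indices larger than $j$.

Flow conservation now determines the flow on the selected arcs. The selected arc of a min gate enters $v_j$, and that of a max gate leaves $v_j$. In either case its flow, measured at $v_j$, equals

$$\omega_j+\sum_{v_i\text{ descendant of }v_j}\pm\,\omega_i\,\beta^{\pi(v_i)-\pi(v_j)}.$$

The sum has absolute value at most

$$\beta^{-D-jB}\sum_{n\ge1}\beta^{R-nB}\le\beta^{-D-jB}\sum_{n\ge1}6^{-n}=\tfrac15\beta^{-D-jB}.$$

By (5), the flow is positive and at most $\frac65\beta^{-D}$. Measured at the tail of the arc, it is at most $\frac65\beta^{\Lambda-D}<1$. So all selected arcs are free, the flow is feasible, and (1) holds on every arc. □

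### 3.3 Proof of Theorems 2 and 3

To *fold* a pair $(\varphi,\psi)$ of gates at $L$ is to replace it by

$$\bigl(\max\{\varphi,\psi-L\},\ \min\{\psi,\varphi+L\}\bigr).$$

This preserves the sum $\varphi+\psi$. It turns the difference $\Delta=\psi-\varphi$ into $\min\{\Delta,2L-\Delta\}$.

Let $K=(K_1,\dots,K_n)$ be positive integers with $K_j\ge\sum_{i>j}K_i$, and put $L_j:=1+\sum_{i\ge j}K_i$. The *$K$-counter* folds a pair successively at $L_1,\dots,L_{n+1}$.

**Lemma 6.** *The final difference of the $K$-counter is at most $1$. It equals $1$ if and only if the initial difference is $1+2\sum_{j\in J}K_j$ for some $J\subseteq\{1,\dots,n\}$.*

*Proof.* The first claim holds because $L_{n+1}=1$. Let

$$P_j:=\Bigl\{1+2\sum_{i\in J}K_i\ :\ J\subseteq\{j,\dots,n\}\Bigr\}.$$

The preimage of $1$ under the last fold is $P_{n+1}=\{1\}$. For $j\le n$ we have $\max P_{j+1}\le L_j$. So the preimage of $P_{j+1}$ under the fold at $L_j$ is $P_{j+1}\cup(2L_j-P_{j+1})=P_j$. □

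*Proof of Theorem 2.* Take $\beta$ and a large $n$ as in Lemma 3. Apply the counter with $K_j=2^{n-j}$ to the pair $(0,\xi)$, and let $R=2^{n+1}$. Then $r=2n+3$ and $(r+1)B\le4^n$, so the network of this circuit exists. It has $m=\Theta(n)$ arcs and capacities at most $n\le m$. Let $T=\theta_0+R$.

By Lemma 6, the final difference has a strict local maximum at each of the $2^n$ odd integers $\xi^*\in[0,R]$. We claim that $\theta^*=\theta_0+\xi^*$ is one of the $\ell_i$.

Otherwise, by Lemma 2, $\Psi$ is an affine function of $\beta^\theta$ near $\theta^*$. The objective value of $x^{\xi^*}$ is also affine in $\beta^\theta$. It never exceeds $\Psi$, and it equals $\Psi$ at $\theta^*$. Hence $x^{\xi^*}$ is optimal in a neighborhood of $\theta^*$.

By (1), the free arcs of $x^{\xi^*}$ are then tight for all $p^\xi$ with $\xi$ near $\xi^*$. By Lemma 5, every $\varphi_j$ is affine near $\xi^*$. This contradicts the strict local maximum. So Algorithm 1 performs at least $2^n$ iterations. □

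*Proof of Theorem 3.* The numbers $\beta$ of Lemma 4 are dense in $(1,\infty)$. Fix one of them. Let $q_1,\dots,q_n$ be an instance of PARTITION with $\sum_jq_j=2A$, and put

$$K'_j:=(2A+1)2^{n-j},\qquad K_j:=K'_j+q_j,\qquad R:=2+2\sum_jK_j.$$

Apply the $K$-counter to $(0,\xi)$ and the $K'$-counter to $(\min\{\xi,A\},\max\{0,\xi-A\})$. Both pairs have sum $\xi$. The second has difference $\xi-2A$ if $\xi\ge A$, and a nonpositive difference otherwise.

Let $(\varphi,\psi)$ and $(\varphi',\psi')$ be the final pairs, with differences $\Delta$ and $\Delta'$. End the circuit with the gates

$$\varphi_{r-1}:=\min\{\psi,\psi'\},\qquad\varphi_r:=\max\{\varphi,\varphi'\}.$$

Since the sums agree, $\varphi_{r-1}-\varphi_r=\min\{\Delta,\Delta'\}$. By Lemma 6, this is positive for some integer $\xi\in[0,R]$ if and only if there are sets $J,J'$ with

$$\sum_{j\in J}K_j=A+\sum_{j\in J'}K'_j.$$

Reducing modulo $2A+1$ shows that this equation forces $\sum_{j\in J}q_j=A$. Conversely, such a set $J$ solves it with $J'=J$. Thus we have a YES-instance if and only if $\varphi_{r-1}(\xi)>\varphi_r(\xi)$ for some integer $\xi\in[0,R]$.

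Build the network $G$ of this circuit with the first drain of Lemma 4 for which $D_i\ge(r+1)B$. Since $D_{i+1}=D_i^2$, this takes polynomial time. Let $T=\theta_0+R$. Let $G^+$ arise from $G$ by adding the arc $e^*=(v_r,v_{r-1})$ with length $0$ and capacity $1$, and write $\Psi^+\ge\Psi$ for its value function.

By (2), deleting $e^*$ from $G^+$ decreases $OPT$ if and only if $\Psi^+(\theta)>\Psi(\theta)$ for some $\theta\in\{1,\dots,T\}$. We distinguish two cases.

*Case 1: $\theta=\theta_0+\xi$ with $\xi\ge0$.* If $\varphi_{r-1}(\xi)\le\varphi_r(\xi)$, then $e^*$ contributes nothing to $\Phi(p^\xi)$, so $\Psi^+(\theta)=\Psi(\theta)$.

Otherwise, note that by Lemma 5(b) all prices satisfying (1) together with $x^\xi$ agree with $p^\xi$ on the nodes $v_j$. They violate (1) on the empty arc $e^*$. So $x^\xi$ is not optimal in $G^+$, and $\Psi^+(\theta)>\Psi(\theta)$.

*Case 2: $\theta<\theta_0$.* We show that $\Psi^+(\theta)=\Psi(\theta)$, using a lattice argument in the manner of Topkis [12]. Let $p$ be optimal prices for $\theta$ in $G$, and recall that $p^0$ is optimal for $\theta_0$. Every term of $\Phi$ is a convex function of $\gamma_ep_w-p_v$, and hence submodular. This gives

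$$\Phi(\min\{p,p^0\})+\Phi(\max\{p,p^0\})\le\Phi(p)+\Phi(p^0).$$

The componentwise maximum is feasible for $\theta_0$, so the componentwise minimum is optimal for $\theta$. We may therefore assume that $v_{r-1}$ has price at most $\beta^\Lambda$.

Now replace $p_{w_r}$ by $\max\{p_{w_r},1\}$ and $p_{v_r}$ by $\max\{p_{v_r},\beta^\Lambda\}$. Only arcs entering these two nodes could become more expensive. As $r$ is the last gate and a max gate, these arcs are $(s,w_r)$ and $(w_r,v_r)$. The term $(p_{w_r}-1)^+$ is unchanged. The term $(\beta^{-\Lambda}p_{v_r}-p_{w_r})^+$ does not grow, because $z\mapsto\max\{z,1\}$ is monotone and $1$-Lipschitz.

The new prices are thus optimal in $G$, and $e^*$ contributes nothing to them. Hence $\Psi^+(\theta)=\Psi(\theta)$.

Together, the two cases show that deleting $e^*$ decreases $OPT$ exactly for YES-instances. □

*Remark 1.* For every $c<0$, large capacities can take the place of the drains. Let $D=(r+1)B$. Give each min gate an arc $(v_j,t)$ and each max gate an arc $(s,v_j)$, of length $0$ and capacity $\lfloor\beta^{(r-j)B}\rfloor$. Give the input arcs capacity $\lceil2\beta^{2rB}\rceil$. Then (5) holds up to the common factor $\beta^{D+rB}$, and the proofs of Lemma 5 and Theorem 2 apply. We obtain $2^n$ iterations with $O(n)$ arcs and $\log U=O(n2^n)$. So for no $c$ is the number of iterations polynomial in $m$ alone.

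## 4 Exact Solutions for Typical Loss Rates

We now show that the rates of Section 3 are rare. Recall that an algebraic integer $\beta>1$ is a Pisot or Salem number if all its other conjugates have absolute value at most $1$. Examples are the integers $\beta\ge2$ and the golden ratio.

**Theorem 4.** *There is a set $\mathcal E\subset(-\infty,0)$ of Hausdorff dimension zero such that the following holds for every fixed $c<0$ and all networks with integral capacities.*

(i) *If $\beta$ is a Pisot or Salem number, Algorithm 1 performs $O(m^2\log(2mU))$ iterations.*

(ii) *If $c\notin\mathcal E$, it performs $O(m^4\log(2mU))$ iterations.*

*In both cases, a maximum flow over time and its value can be computed exactly in polynomial time, and ESSENTIAL ARC can be decided in polynomial time. In case (ii), the algorithm reads polynomially many digits of $\beta$ from an oracle.*

The flow is returned as the list of pairs $(x'_i,\ell_i)$. Numbers are returned as integer combinations of powers of $\beta$, with exponents in binary.

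### 4.1 Bounding the Number of Iterations

The *norm* of a polynomial is the sum of the absolute values of its coefficients. Define

$$\lambda(k,H):=\inf\{\,|f(\beta)|\ :\ f\in\mathbb Z[X]\text{ has at most }k\text{ terms and norm at most }H,\ f(\beta)\ne0\,\}.$$

The degree of $f$ is not restricted. Note that $\lambda(k,H)\le1$.

**Theorem 5.** *Let $c<0$ be arbitrary. Let $Q$ be an integer with $\beta^{Q}\lambda(2m,2mU)\ge mU$. Then Algorithm 1 performs at most $2m((m+1)Q+1)$ iterations.*

The idea is that a node far from the source receives too little new flow to fill an integral bottleneck. Every augmentation must therefore be blocked at an arc whose tail is close to the source.

*Proof.* Fix an iteration $i$. Write $d:=d_i$ and $x:=x_{i+1}$, and let

$$S:=\{v: d_{i+1}(v)=d_i(v)<\infty\}.$$

By Lemma 1, $s\in S$ and $t\notin S$. An arc that is free in $x$ appears in $G_x$ in both directions. By Lemma 1 again, we obtain:

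(∗) If a free arc $e=(v,w)$ has one end in $S$, then both ends are in $S$ and $d(w)=d(v)+\tau_e$.

*Claim.* There is an integer $h$ with $1\le h\le(m+1)Q+1$ such that $x_e=0$ for every arc $e=(v,w)$ of $G$ with $w\in S$ and $d(w)-\tau_e<h\le d(w)$.

To prove the claim, put $\mu_e:=d(w)-\tau_e$ for each arc $e=(v,w)$ of $G$ with $w\in S$. There are at most $m$ such numbers. So for some $j\in\{0,\dots,m\}$, none of them lies in $\{jQ+1,\dots,(j+1)Q\}$. With $h:=(j+1)Q+1$ we have

$$\mu_e<h\quad\Longrightarrow\quad\mu_e\le h-Q-1.\tag{6}$$

The set $W:=\{v\in S:d(v)\ge h\}$ contains neither $s$ nor $t$. Multiply the conservation equation of each $v\in W$ by $\beta^{d(v)}$ and add. This gives

$$\sum_{e=(v,w):\ w\in W}x_e\beta^{\mu_e}=\sum_{e=(v,w):\ v\in W}x_e\beta^{d(v)}.$$

By (∗) and $\tau_e\ge0$, a free arc has its tail in $W$ if and only if it has its head in $W$ and $\mu_e\ge h$. In that case $\mu_e=d(v)$, so its two terms cancel. What remains is

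$$\sum_{\substack{e:\ w\in W\\ \mu_e<h}}x_e\beta^{\mu_e}
=\sum_{\substack{e\text{ saturated}\\ v\in W}}u_e\beta^{d(v)}
-\sum_{\substack{e\text{ saturated}\\ w\in W,\ \mu_e\ge h}}u_e\beta^{\mu_e}.\tag{7}$$

The right-hand side equals $\beta^hf(\beta)$ for an integer polynomial $f$ with at most $2m$ terms and norm at most $2mU$. By (6), the left-hand side lies between $0$ and

$$mU\beta^{h-Q-1}<\beta^h\lambda(2m,2mU).$$

Hence $f(\beta)=0$. All terms on the left of (7) are nonnegative, so they all vanish. This proves the claim.

We may assume that $x'_i$ never uses both an arc and its reverse. Choose an $s$-$t$-path in its support, and let $(v,w)$ be the first arc of this path with $w\notin S$. Call this residual arc the *critical arc* of iteration $i$.

We show that $d(v)<h$. Otherwise the part of the path up to $v$, which lies in $S$, contains an arc $e=(v',w')$ with $d(v')<h\le d(w')$. Its length $d(w')-d(v')$ is positive, so $e$ is an arc of $G$ and not a reverse arc. Since $x'_i$ uses it, $x_e>0$. This contradicts the claim. Thus

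$$0\le d_i(v)\le(m+1)Q.$$

We finish with the counting argument of Edmonds and Karp [4]. Since $w\notin S$, we have $d_{i'}(w)>d_i(w)$ for all $i'>i$. If the same arc is critical in iteration $i'$, it again lies on a shortest path, and so $d_{i'}(v)>d_i(v)$. Each of the $2m$ possible residual arcs is therefore critical at most $(m+1)Q+1$ times. □

### 4.2 Small Values of Sparse Polynomials

It remains to bound $\lambda$ from below. The first bound is the classical argument of Garsia [7].

**Lemma 7.** *If $\beta$ is a Pisot or Salem number of degree $g$, then $\lambda(k,H)\ge H^{1-g}$.*

*Proof.* If $f(\beta)\ne0$, the product of the values of $f$ at the $g$ conjugates of $\beta$ is a nonzero integer. Every factor other than $f(\beta)$ has absolute value at most $H$. □

The second bound rests on a sublevel estimate for exponential sums that does not depend on the exponents. Estimates of this kind are known from the Turán–Nazarov inequality [11]. We include an elementary proof of the version that we need.

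**Lemma 8.** *Let $k\ge2$ and $F(y)=a_0+\sum_{i=1}^{k-1}a_ie^{-\nu_iy}$, with nonzero integers $a_i$ and distinct $\nu_i\ge1$. For $0<\sigma\le1$, the set $\{y\in\mathbb R:|F(y)|<2^{-k}\sigma^k\}$ is covered by at most $4k^2$ intervals of length at most $2\sigma$.*

*Proof.* The operator $\prod_i(1+\nu_i^{-1}\frac{d}{dy})$ maps $F$ to the constant $a_0$, and its coefficients sum to at most $2^{k-1}$. So at every point, some derivative $F^{(j)}$ with $0\le j\le k-1$ has absolute value at least $2^{-k}$.

Put $\varepsilon_j:=2^{-k}\sigma^{k-j}$. Every $y$ with $|F(y)|<\varepsilon_0$ then belongs to one of the sets

$$M_j:=\{y:\ |F^{(j)}(y)|<\varepsilon_j,\ |F^{(j+1)}(y)|\ge\varepsilon_{j+1}\},\qquad 0\le j\le k-2.$$

The four functions $F^{(j)}\pm\varepsilon_j$ and $F^{(j+1)}\pm\varepsilon_{j+1}$ are nonconstant exponential sums with at most $k$ terms. By Rolle's theorem, each has fewer than $k$ real zeros. Hence $M_j$ has at most $4k$ components.

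On each component, $F^{(j)}$ is monotone with absolute slope at least $\varepsilon_{j+1}$. The component therefore has length at most $2\varepsilon_j/\varepsilon_{j+1}=2\sigma$. □

**Lemma 9.** *For every $c<0$ outside a set $\mathcal E$ of Hausdorff dimension zero, there is a constant $\kappa$ such that $\lambda(k,H)\ge2^{-k}H^{-\kappa k^2}$ for all $k$ and $H$.*

*Proof.* We use the parameter $y=\ln\beta=-c\ln2$. Fix $y_0>0$ and $\alpha\in(0,1]$. It suffices to show that the set of those $y\ge y_0$ for which no $\kappa$ works has $\alpha$-dimensional Hausdorff content zero.

Let $y$ be in this set, and let $\kappa>0$ be arbitrary. Then some nonzero $f\in\mathbb Z[X]$ satisfies $|f(e^y)|<2^{-k}H^{-\kappa k^2}$, where $k$ is its exact number of terms and $H$ its exact norm. A monomial cannot do so, and thus $2\le k\le H$.

Let $n$ be the degree of $f$. The function $F(y)=e^{-ny}f(e^y)$ satisfies $|F(y)|<2^{-k}\sigma_f^k$, where

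$$\sigma_f:=H^{-\kappa k}e^{-ny_0/k}.$$

So our set is covered by the intervals of Lemma 8, taken over all such $f$ with $\sigma=\sigma_f$.

Fix $k$ and $H$. There are at most $(2H)^k$ choices of coefficients. The degree $n$ is the sum of the lowest exponent and the $k-1$ gaps between consecutive exponents. Summing $e^{-\alpha ny_0/k}$ over all choices of exponents therefore gives at most

$$(1-e^{-\alpha y_0/k})^{-k}\le\Bigl(1+\frac{k}{\alpha y_0}\Bigr)^k.$$

Consequently, the $\alpha$-th powers of the interval lengths for this pair $(k,H)$ add up to at most

$$8k^2(2H)^k\Bigl(1+\frac k{\alpha y_0}\Bigr)^kH^{-\alpha\kappa k}\le H^{-(\alpha\kappa-C)k},$$

where $C$ depends only on $\alpha$ and $y_0$. The sum of these bounds over all $2\le k\le H$ tends to $0$ as $\kappa\to\infty$. □

### 4.3 Turning the Bound into an Exact Algorithm

*Proof of Theorem 4.* By Lemmas 7 and 9, Theorem 5 applies with $Q=O(\log(2mU))$ in case (i) and with $Q=O(m^2\log(2mU))$ in case (ii). This gives the bounds on the number of iterations.

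It remains to carry out an iteration in polynomial time. Flow values may be doubly exponentially small, so we store them as sparse integer combinations of powers of $\beta$. We have to show that such expressions can be compared, and that they stay short.

*Comparisons.* We use the gap method of Cucker, Koiran and Smale [2]. Consider an expression with $k$ terms and norm $H$. Let $\lambda_0$ be the lower bound on $\lambda(k,H)$ from Lemma 7 or Lemma 9. Choose an integer $\Gamma$, polynomial in $k$ and $\log H$, with $\beta^\Gamma>H/\lambda_0$.

Split the terms into blocks wherever consecutive exponents differ by at least $\Gamma$. Each block has the form $\beta^ng(\beta)$, where $n$ is its lowest exponent and $g\in\mathbb Z[X]$ has degree at most $k\Gamma$. Either $g(\beta)=0$ or $|g(\beta)|\ge\lambda_0$. So we find the sign of $g(\beta)$ by evaluating it to within $\lambda_0/3$. This needs polynomially many digits of $\beta$, which in case (i) can be computed in polynomial time.

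The highest nonzero block determines the sign of the whole expression, since all lower blocks together contribute at most $H\beta^{n-\Gamma}<\lambda_0\beta^n$.

*Short representations.* We maintain the invariant that the free arcs of $x_i$, ignoring directions, contain neither a cycle nor an $s$-$t$-path. Root each tree of free arcs at its terminal if it has one, and arbitrarily otherwise. Solving the conservation equations from the leaves upwards expresses each flow value as a sum of at most $2m$ terms $\pm u_e\beta^j$, with $e$ saturated and $|j|\le\sum_{e'}\tau_{e'}$. We recompute these expressions at the start of every iteration.

We then rescale $G'_i$ as in Section 2 and run the maximum flow algorithm of Edmonds and Karp [4]. Afterwards, as long as the free arcs of the new flow contain a cycle within $G'_i$, we push rescaled flow around it until one of its arcs ceases to be free. This happens at most $m$ times, and $x'_i$ remains a maximum flow in $G'_i$.

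These steps use polynomially many additions, subtractions and comparisons. They create no new exponents, and each of them adds at most one bit to the longest coefficient. So the iteration takes polynomial time.

To verify the invariant, suppose that $C$ is a cycle or an $s$-$t$-path of free arcs of $x_{i+1}$. An arc of $C$ that is not represented in $G'_i$ was already free in $x_i$. It cannot touch a node of $G'_i$, since going back and forth along it would be a detour of length zero on a shortest walk. As $C$ is connected, it lies either entirely outside or entirely within $G'_i$.

The first case contradicts the invariant for $x_i$. In the second case, a cycle would have been removed, and an $s$-$t$-path would contradict the maximality of $x'_i$.

Finally, Theorem 1 gives a maximum flow over time and a short expression for $OPT$. Comparing the expressions for the network with and without a given arc decides ESSENTIAL ARC. □

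## 5 Conclusion

For almost every fixed loss rate, proportional losses make the successive shortest path algorithm polynomial on all networks with integral capacities. The rates at which it is exponential form a set of Hausdorff dimension zero that is nevertheless residual. Every interval also contains rates at which ESSENTIAL ARC is NP-hard.

Our results do not classify every individual rate. In particular, we do not know the answer for rational $\beta$ that are not integers, such as $3/2$, or for $\beta=\sqrt2$. By Theorem 5 and Section 4.3, it would suffice to bound $\log(1/\lambda(k,H))$ by a polynomial in $k$ and $\log H$. Theorems 2 and 3 show that any proof has to use the arithmetic of $\beta$. It would also be interesting to determine the right power of $m$ in Theorem 4.
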